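# The Price of Feasibility in Real-Time Optimization: Trading Constraint Violations for Plant Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region schemes for real-time optimization (RTO) can be faster than feasible-side schemes, but they may violate plant constraints. This paper determines how many experiments a violation can save in the worst case. We consider smooth nonconvex plants with known derivative bounds, a uniform constraint qualification, a feasible start, and noise-free values and gradients. The feasible region is known, up to a fixed margin, to be one of $N$ candidates. One of $H$ models matches the plant up to a structural mismatch of curvature at most $\delta$.

Let $T_k(N)$ be the least $T$ with $\sum_{i=1}^{k+1}\binom Ti\ge N$. We give an algorithm that reaches an $\varepsilon$-KKT point with at most $k$ violations and $T_k(N)+R$ experiments. The remainder $R$ does not depend on $k$ or $N$, and is polylogarithmic when $\delta=0$. There are families with $\delta=0$ and $H=N$ on which no algorithm can guarantee fewer than $T_k(N)$ experiments. Thus a single violation lowers the leading term from $N$ to about $\sqrt{2N}$. Model computations are not counted.

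**Keywords** — real-time optimization, trust region, feasible-side convergence, constraint violation, plant-model mismatch

## 1 | INTRODUCTION

Each set point tried on a process costs a wait for steady state, and each infeasible set point may cost a quantity of off-specification product. An RTO scheme should keep both costs low even though its model is wrong.

Modifier adaptation [8] corrects the model with measured values and gradients. Two safeguards make it globally convergent. Feasible-side schemes [9] use upper bounds on the plant functions and never leave the feasible region. The composite-step trust-region scheme of Zhang, Li, Wang and Shao [13] allows infeasible inputs on the way to a KKT point. In their reactor study it was the faster of the two, and it incurred one small violation. That comparison leaves open whether the speed is really bought by the violation, or whether a better feasible-side scheme could match it.

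Three lines of work bear on this question. (1) Safe optimization. Gaussian-process methods [11] and barrier methods [12] have complexity guarantees when all trials must be feasible. (2) Optimization with models. Dong, Yang and Ma [4] bound the cost of finding a local optimum by the complexity of a model class times a power of $1/\varepsilon$. Chayti and Karimireddy [3] exploit a proxy with small Hessian error. Neither counts violations of unknown constraints. (3) Learning with few mistakes. Majority voting halves a list of hypotheses at every mistake [7], and can be simulated by queries [5]. Sayedi, Zadimoghaddam and Blum [10] trade mistakes against abstentions through the egg-dropping recursion [1]. Their counting idea is the closest precedent for ours. However, their learner is told the answer after abstaining, whereas a plant reports only on inputs that are actually applied.

This paper gives a trade-off whose leading term is exact in the worst case. We assume known derivative bounds, a uniform constraint qualification, a feasible start, exact first-order measurements, and finite lists of candidate regions and models.

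- A budget of $k$ violations costs an additive $T_k(N)$ experiments (Theorem 6). Here $N$ counts only coarse descriptions of the feasible region, so it does not grow as the accuracy is refined. Structural mismatch is allowed.
- No algorithm improves on $T_k(N)$, provided that the available cost decrease is at least $4\varepsilon N$ (Theorem 8). Without this proviso, and for $\delta=0$ and $H\le N$, we determine the deterministic complexity up to a factor $O(k+1)$ and logarithmic terms (Corollary 11).
- There are families with $n$ inputs, bounded feasible regions and universal smoothness constants for which, at an accuracy $e^{-\Theta(n)}$, feasible-side optimization needs $e^{\Omega(n)}$ experiments. A budget of order $n/\log n$ is necessary and sufficient to reduce this to a polynomial (Theorem 9).

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 proves the upper bounds. Section 5 proves the lower bounds on three families of plants, and Section 6 concludes.

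## 2 | PRELIMINARIES

### 2.1 | Model-based static real-time optimization

Write $f_0=\phi_p$ for the plant cost and $f_i=g_{p,i}$ for the plant constraints. The plant problem is

$$
\min_{u\in\mathbb R^n} f_0(u)\quad\text{s.t.}\quad f_i(u)\le0,\quad i=1,\dots,n_g, \tag{1}
$$

and its feasible set is $\mathcal F$. An *experiment* applies an input $u$ and returns every $f_i(u)$ and $\nabla f_i(u)$. It is a *violation* if $u\notin\mathcal F$.

The task is to apply an *$\varepsilon$-KKT point*. This is a point $u\in\mathcal F$ with multipliers $\lambda_i\ge0$ such that

$$
\Big\|\nabla f_0(u)+\sum_{i\ge1}\lambda_i\nabla f_i(u)\Big\|\le\varepsilon,\qquad \sum_{i\ge1}\lambda_i|f_i(u)|\le\varepsilon. \tag{2}
$$

Norms are Euclidean, logarithms are to base 2, and $0<\varepsilon\le1/4$.

A model $m$ has components $f_{m,i}$. Modifier adaptation at an applied input $b$ replaces them by

$$
f_{m,i}(u)+f_i(b)-f_{m,i}(b)+\big(\nabla f_i(b)-\nabla f_{m,i}(b)\big)^T(u-b). \tag{3}
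$$

### 2.2 | Prior knowledge

The algorithm receives two lists. The first holds $N$ *windows*, which are subsets of $\mathbb R^n$. One of them is a coarse inner approximation of $\mathcal F$. A window *misses* a point if it does not contain it. The second list holds $H$ models, one of which has mismatch curvature at most $\delta$.

The algorithm also knows $\delta$, a constraint-qualification constant $\kappa$, and a bound $\Phi$ on the available cost decrease. Section 4.2.1 states the precise assumptions.

### 2.3 | The budget function

For integers $T\ge0$ and $l\ge-1$, let

$$
M(T,l)=\sum_{i=1}^{l+1}\binom Ti,\qquad T_k(N)=\min\{T:M(T,k)\ge N\}. \tag{4}
$$

These are the egg-drop numbers [1]. We have $M(0,l)=M(T,-1)=0$. For $T\ge1$ and $l\ge0$, Pascal's rule gives

$$
M(T,l)=1+M(T-1,l-1)+M(T-1,l). \tag{5}
$$

In particular, $T_0(N)=N$. The usual binomial estimates give $T_k(N)=\Theta\big((k+1)N^{1/(k+1)}\big)$ when $k+1\le\log N$. When $k+1\ge\log(N+1)$, we have $T_k(N)=\lceil\log(N+1)\rceil$.

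## 3 | TRUST-REGION FRAMEWORK WITH A VIOLATION BUDGET

### 3.1 | Algorithm description

Each move has two parts. The first follows a descent path computed from the models alone. The second retreats a fixed distance from the predicted constraint boundary to an *anchor*. The anchor is applied first, and the path point is then approached from inside. Only anchors carry any risk.

Set

$$
r=\frac\kappa{20},\qquad \tau=\min\Big\{\frac{\kappa\varepsilon}{48},\frac{r^2}{10}\Big\},\qquad \Delta=\min\Big\{\frac\tau\delta,\sqrt{\frac\tau\delta},\frac\Phi\tau\Big\},\qquad P=\Big\lfloor\frac{2\Delta}\tau\Big\rfloor, \tag{6}
$$

with $\tau/0=\infty$. The number $\Delta$ is the trust-region radius.

A *jet* is a tuple $J=(z_1,\dots,z_{n_g};p_0,\dots,p_{n_g})$ of constraint values and of cost and constraint gradients. The distance between two jets is the largest of the differences $|z_i-z_i'|$ and $\|p_i-p_i'\|$. The plant jet at $u$ is denoted by $J(u)$.

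**Definition 1: Compatibility.** Let $D=\|w-x\|$. A jet at $x$ is *$\alpha$-compatible* with an experiment at $w$ if

$$
\begin{aligned}
|f_i(w)-z_i-p_i^T(w-x)|&\le\alpha(1+D)+D^2/2 && (i\ge1),\\
\|\nabla f_i(w)-p_i\|&\le\alpha+D && (i\ge0).
\end{aligned} \tag{7}
$$

**Definition 2: Consensus.** A *consensus jet* at $x$ is a jet within $3\tau$ of the jets at $x$ of more than half of the adapted models. Majorities always refer to the model list at the start of the current round.

**Definition 3: Regularity.** A jet at $x$ is *regular* if every $z_i\le0$ and some unit vector $d$ satisfies $p_i^Td\le-\kappa$ whenever $i\ge1$ and $z_i\ge-\kappa$. We fix one such $d$ and call $a=x+rd$ the *anchor*.

**Algorithm 1: Probe of a point $x$ with a regular jet**

**Step 0: Anchor.** Set $t\leftarrow r$ and apply $x+td$.

**Step 1: Arrival.** If $t\le\tau^2/4$, return $v=x+td$.

**Step 2: Extrapolation.** If $f_i(x+td)-t\nabla f_i(x+td)^Td>t^2/2$ for some $i\ge1$, return "infeasible".

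**Step 3: Approach.** Set $t\leftarrow2t^2/\kappa$, apply $x+td$, and go to Step 1.

**Algorithm 2: Trust-Region Method with a Violation Budget**

**Step 0: Initialization.** Apply $u_0$. Set $b\leftarrow u_0$, $T\leftarrow T_k(N)$ and $l\leftarrow k$.

**Step 1: Model adaptation.** Begin a round. Adapt every remaining model at $b$ by (3). Call a point *admissible* if at most $M(T-1,l-1)$ remaining windows miss it.

**Step 2: Path calculation.** Set $x_0=b$ and $J_0=J(b)$. For $j=0,1,\dots$, carry out the following in order, skipping (a) and (b) when $j=0$.

- (a) If $x_j$ has no regular consensus jet, stop the path as *uncertain*, with end index $e=j-1$. Otherwise choose such a jet $J_j$, with anchor $a_j$.
- (b) If $a_j$ is not admissible, stop the path as *blocked*, with $e=j-1$.
- (c) Using the entries of $J_j$, let $I_j=\{0\}\cup\{i\ge1:z_i\ge-10\tau\}$. If no unit vector $s$ has $p_i^Ts\le-10\tau$ for all $i\in I_j$, stop the path as *critical*, with $e=j$.
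- (d) If $j=P$, stop the path as *full*, with $e=j$. Otherwise choose such an $s$ and set $x_{j+1}=x_j+\tau s/2$.

**Step 3: Screening.** Use the following rule now on the stored experiment at $b$, and again after every experiment of this round.

- Delete each model whose adapted jet at some constructed point $x_j$ is not $\tau$-compatible with the experiment.
- If the experiment is a violation, delete the windows containing it and set $(T,l)\leftarrow(T-1,l-1)$.
- If at most half of the round's initial models remain, *abandon* the round and go to Step 1.

**Step 4: Window update.** If the path is blocked, apply $a_e$ unless $e=0$. Then delete the windows that miss $a_{e+1}$, set $T\leftarrow T-1$, and go to Step 1. If the path is not blocked, go to Step 5.

**Step 5: Acceptance.** Index 0 is *good*, with $v_0=b$. An index $j\ge1$ is tested by probing $x_j$. It is good if the probe returns a point $v_j$ with

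$$
f_0(v_j)\le f_0(b)-j\tau^2. \tag{8}
$$

Test $e$, and proceed as follows.

- If $e$ is good and the path is critical, output $v_e$.
- If $e$ is good and the path is full, set $b\leftarrow v_e$ and go to Step 1.
- If $e$ is not good, bisect $\{0,\dots,e\}$ until a good index $j$ and a non-good index $j+1$ are found.

Lemma 5 shows that a bisection, or a good end index on an uncertain path, always causes the round to be abandoned. No further instruction is therefore needed.

### 3.2 | Implementation issues

Step 2 uses no experiments, but it may require many model evaluations. We count only experiments and make no claim of computational efficiency. The numerical constants have not been optimized.

## 4 | GLOBAL CONVERGENCE AND COMPLEXITY

### 4.1 | Proof structure

Every nonfinal round halves the model list, lowers $T$, or reduces the plant cost by a fixed amount. Section 4.2.2 describes what screening guarantees. Section 4.2.3 bounds the violations, and Section 4.2.4 establishes progress in the cost. Section 4.2.5 counts the experiments. A round is called *alive* as long as it has not been abandoned.

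### 4.2 | Analysis of Algorithm 2

#### 4.2.1 | Assumptions

**A1-Smoothness.** Each $\nabla f_i$ is 1-Lipschitz and has norm at most 1 on $\mathbb R^n$.

**A2-Feasible start.** $u_0\in\mathcal F$ and $f_0(u_0)-\inf_{\mathcal F}f_0\le\Phi$, where $\Phi\ge1$.

**A3-Plant constraints.** We have $0<\kappa\le1$, and $J(u)$ is regular at every $u\in\mathcal F$.

**A4-Windows.** At least one of the $N$ windows, denoted by $S^*$, satisfies

$$
\{u:\max_{i\ge1}f_i(u)\le-\kappa^2/60\}\subseteq S^*\subseteq\mathcal F.
$$

**A5-Models.** The $H$ models are differentiable. For at least one of them, denoted by $m^*$, every $\nabla(f_i-f_{m^*,i})$ is $\delta$-Lipschitz, where $0\le\delta\le1$.

**Remark 1: Scaling and constraint qualification.** Suppose the gradients are bounded by $G$ and are $L$-Lipschitz. Multiplying the inputs by $L/G$ and the outputs by $L/G^2$ gives A1. Assumption A3 is a uniform Mangasarian–Fromovitz condition, imposed only at feasible points.

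#### 4.2.2 | Screening

**Lemma 1 (agreement with measurements)** *Suppose that A1 holds.*

1. *Under A5, the model $m^*$ is never deleted.*
2. *If the round is alive after an experiment at $w$ is screened, every chosen jet $J_j$ is $4\tau$-compatible with that experiment.*
3. *If in addition $\|w-x_j\|\le\tau$, then $J(w)$ is a consensus jet at $x_j$. If $J_j$ is defined, it is within $6\tau$ of $J(w)$.*

**Proof** By Taylor's inequality, $J(x)$ is 0-compatible with every experiment. Moving a jet by a distance $\beta$ increases its compatibility constant by at most $\beta$.

Every path point is within $\Delta$ of $b$. There the adapted model $m^*$ has gradient errors at most $\delta\Delta\le\tau$ and value errors at most $\delta\Delta^2/2\le\tau$. This proves part 1.

For part 2, the surviving models form a majority, and so do the models whose jets are within $3\tau$ of $J_j$. Some model belongs to both groups. Hence $J_j$ is $(\tau+3\tau)$-compatible.

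For part 3, take an $\alpha$-compatible jet with $\alpha\le4\tau$ and $D\le\tau$. By (7), $\|p_i\|\le1+\alpha+D$, so

$$
|f_i(w)-z_i|\le\alpha(1+D)+D^2/2+(1+\alpha+D)D\le\alpha+2\tau.
$$

The jet is therefore within $\alpha+2\tau$ of $J(w)$. Take $\alpha=\tau$ for the surviving models and $\alpha=4\tau$ for $J_j$. □

#### 4.2.3 | Feasibility

The next lemma certifies an anchor from a nearby experiment, even if the anchor itself has never been applied.

**Lemma 2 (anchor certificate)** *Suppose that A1 holds. Let a regular jet at $x$ be $4\tau$-compatible with an experiment at $w$, where $\|w-x\|\le2r$. Then its anchor satisfies $f_i(a)\le-\kappa^2/60$ for all $i\ge1$. If $z_i<-\kappa$, then $f_i(a)\le-17r$.*

**Proof** We have $\|a-w\|\le3r$. Taylor's inequality at $w$ and (7) give

$$
\begin{aligned}
f_i(a)&\le f_i(w)+\nabla f_i(w)^T(a-w)+\tfrac92r^2\\
&\le z_i+rp_i^Td+4\tau(1+2r)+2r^2+3r(4\tau+2r)+\tfrac92r^2\\
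&\le z_i+rp_i^Td+13r^2.
\end{aligned}
$$

The last line uses $r\le1/20$ and $\tau\le r^2/10$.

If $z_i\ge-\kappa$, regularity bounds this by $-20r^2+13r^2=-7r^2\le-\kappa^2/60$. Otherwise $z_i<-20r$. Since $\|p_i\|\le1+4\tau+2r\le2$, the bound is then at most $-17r$, which is also below $-\kappa^2/60$. □

**Lemma 3 (safe approach)** *Suppose that A1 holds. A probe made by Algorithm 2 uses at most*

$$
\Lambda=1+\lceil\log\log(1/\tau)\rceil
$$

*experiments. Only its anchor can be a violation. A completed probe either correctly declares $x$ infeasible or returns an applied feasible point $v$ with $\|v-x\|\le\tau^2/4$.*

**Proof** The quantity $2t/\kappa$ starts at $1/10$ and is squared at each pass. This gives the count, and shows that all applied points lie on the segment $[x,a]$.

The probe continues past $a$ only if the round is alive. Lemmas 1 and 2 then apply with $w=a$, so $a$ is feasible. A constraint with $z_i<-\kappa$ stays at or below $-16r$ on the segment. Every other constraint satisfies, along the segment,

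$$
\nabla f_i^Td\le p_i^Td+(4\tau+r)+r\le-\kappa/2. \tag{9}
$$

The extrapolated value in Step 2 of the probe is within $t^2/2$ of $f_i(x)$. The answer "infeasible" is therefore correct. If that answer is not given, then $f_i(x)\le t^2$ for all $i\ge1$. For $t'=2t^2/\kappa$, Eq. (9) gives $f_i(x+t'd)\le t^2-\kappa t'/2=0$ for the constraints with $z_i\ge-\kappa$. The next point is thus feasible. □

**Lemma 4 (violation budget)** *Suppose that A1–A4 hold. Algorithm 2 makes at most $k$ violations and completes at most $T_k(N)-1$ window updates in Step 4.*

**Proof** We show that at the start of every round, $S^*$ remains and there are at most $M(T,l)$ windows. This holds initially.

By Lemma 3, a violation can occur only at an anchor. Lemmas 1 and 2 show that the round is then abandoned. Thus the windows change only at the end of a round, and every applied anchor is admissible when it is applied.

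After a violation, only the windows that miss the anchor remain. They include $S^*\subseteq\mathcal F$. By admissibility there are at most $M(T-1,l-1)$ of them.

Now suppose that a window update in Step 4 is completed. Let $w=a_e$ if $e\ge1$, and $w=b$ otherwise. Then $\|w-x_{e+1}\|\le r+\tau/2\le2r$. Lemmas 1 and 2, together with A4, give $a_{e+1}\in S^*$. This anchor is not admissible, so at least $M(T-1,l-1)+1$ windows are deleted. By (5), at most $M(T-1,l)$ remain.

This proves the invariant. The list is never empty, while $M(0,l)=M(T,-1)=0$. Hence $T\ge1$ and $l\ge0$ throughout, which gives both bounds. □

Lemma 4 does not use A5. Wrong models cannot cause the violation budget to be exceeded.

#### 4.2.4 | Objective function improvement

**Lemma 5 (consequences of a good index)** *Suppose that A1–A3 hold, index $j$ has been found good, and the round is alive.*

1. *If $j<e$, any completed test of $j+1$ finds it good.*
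2. *If $j=e$, the path is not uncertain.*
3. *If $j=e$ and the path is critical, $v_e$ is an $\varepsilon$-KKT point.*

**Proof** The point $v_j$ is feasible and within $\tau^2/4$ of $x_j$. By Lemma 1, $J_j$ is within $6\tau$ of $J(v_j)$. If $x_{j+1}$ exists, then $\|x_{j+1}-v_j\|\le\tau$.

For part 1, every $i\in I_j$ has $\nabla f_i(v_j)^Ts\le-4\tau$. Therefore

$$
f_i(x_{j+1})\le f_i(v_j)-2\tau^2+\tfrac14\tau^2+\tfrac12\tau^2=f_i(v_j)-\tfrac54\tau^2. \tag{10}
$$

Every other constraint has $f_i(v_j)<-4\tau$, and is still negative at $x_{j+1}$. Thus $x_{j+1}$ is feasible, and a completed probe returns a point $v_{j+1}$. By (10), $f_0(v_{j+1})\le f_0(v_j)-\tau^2$, which gives (8).

For part 2, suppose that the path is uncertain. By Lemma 1, $J(v_e)$ is a consensus jet at $x_{e+1}$. It is regular by A3. This contradicts Step 2(a).

For part 3, consider the point of least norm in the convex hull of $\{p_i:i\in I_e\}$. Its norm is below $10\tau$, since otherwise its normalized negative would pass the test in Step 2(c). Hence there are convex weights $\alpha_i$, $i\in I_e$, with

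$$
\Big\|\sum_{i\in I_e}\alpha_i\nabla f_i(v_e)\Big\|\le16\tau.
$$

Moreover, $-16\tau\le f_i(v_e)\le0$ for $i\in I_e\setminus\{0\}$. Taking the inner product with the direction supplied by A3 at $v_e$ gives

$$
-16\tau\le\alpha_0-\kappa(1-\alpha_0).
$$

Since $16\tau\le\kappa/3$ and $\kappa\le1$, we obtain $\alpha_0\ge\kappa/3$. Set $\lambda_i=\alpha_i/\alpha_0$ on $I_e\setminus\{0\}$ and $\lambda_i=0$ elsewhere. Both quantities in (2) are then at most $48\tau/\kappa\le\varepsilon$. □

#### 4.2.5 | Number of experiments

Define

$$
R=\Lambda\Big[(2+\log P)\log H+\frac{\Phi}{\Delta\tau}+1\Big]. \tag{11}
$$

For fixed $\kappa$, Eq. (6) gives

$$
R=O\Big(\Big[1+\log H\,\log\frac\Phi\varepsilon+\frac{\Phi\delta}{\varepsilon^2}+\frac{\Phi\sqrt\delta}{\varepsilon^{3/2}}\Big]\log\log\frac1\varepsilon\Big). \tag{12}
$$

**Theorem 6 (convergence within a violation budget)** *Suppose that A1–A5 hold. For every integer $k\ge0$, Algorithm 2 applies an $\varepsilon$-KKT point with at most $k$ violations and at most $T_k(N)+R$ experiments.*

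**Proof** Lemma 4 bounds the violations. By parts 1 and 2 of Lemma 5, every round is of one of four kinds.

- An abandoned round at least halves the model list. Since $m^*$ survives, there are at most $\log H$ such rounds. Each uses at most $\Lambda(1+\lceil\log P\rceil)$ experiments.
- A completed blocked round uses at most one experiment. There are at most $T_k(N)-1$ of these.
- A completed full round uses at most $\Lambda$ experiments. Since $\Delta\ge\tau$, it lowers $f_0(b)$ by at least $P\tau^2\ge\Delta\tau$. The point $b$ stays feasible, so there are at most $\Phi/(\Delta\tau)$ such rounds.
- A completed critical round uses at most $\Lambda$ experiments and outputs an $\varepsilon$-KKT point.

The first three kinds occur finitely often, so the fourth must occur. Adding the experiment at $u_0$ gives the bound. □

The windows can also be replaced by a cap on the radius.

**Theorem 7 (feasible-side variant)** *Suppose that A1–A3 and A5 hold. Replace $\Delta$ by $\min\{\Delta,r\}$, redefine $P$ accordingly, and declare every anchor admissible. Then Algorithm 2 makes no violation. It applies an $\varepsilon$-KKT point within $1+R+\Lambda\Phi/(r\tau)$ experiments, where $R$ keeps its original value.*

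**Proof** Every path point is within $r$ of $b$. If the round survives screening at $b$, Lemmas 1 and 2 certify all its anchors. By Lemma 3 there are no violations. No path is blocked, and the bound on the number of full rounds increases by at most $\Phi/(r\tau)$. □

**Remark 2: Parametric models.** Consider models $f_\theta$ with $\theta\in[0,1]^q$. Suppose that $\beta\|\theta-\theta'\|_\infty$, with $\beta\ge1$, bounds both the constraint components of $f_\theta-f_{\theta'}$ and the Lipschitz constants of all its gradients. Suppose also that the plant differs from some $f_\theta$ by a residual with $\delta$-Lipschitz gradients, $\delta\le1/2$, whose constraint components are bounded by $\kappa^2/240$.

A parameter grid of spacing $\kappa^2/(240\beta)$, with windows $\{\max_{i\ge1}f_{\theta,i}\le-\kappa^2/120\}$, satisfies A4 with $N\le\lceil240\beta/\kappa^2\rceil^q$. A grid of spacing $\tau^3/(\beta\Phi^2)$ satisfies A5 with $\delta+\tau^3/\Phi^2$ in place of $\delta$, and with $\log H=O(q\log(\beta\Phi/\tau))$. For fixed $\beta$ and $\kappa$, a budget of $O(q)$ violations therefore makes the window term $O(q)$ at every accuracy.

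### 4.3 | Relationship with feasible-side methods

When $\delta\ge\varepsilon$, the term $\Phi\delta/\varepsilon^2$ in (12) absorbs the extra cost in Theorem 7. This term has the order of the known lower bound for unconstrained functions with $\delta$-Lipschitz gradient [2]. In that regime, our bound gains nothing in order from violations. They matter when some candidate model is accurate over long distances, as the next section shows.

## 5 | CASE STUDIES

In each family below, the models are the candidate plants themselves and the windows are their feasible sets. Thus A4 and A5 hold with $\delta=0$. The algorithm may know the whole family. We use the function

$$
\psi(x)=\int_0^x\max\{1-|y|,0\}\,dy,
$$

which equals $-1/2$ for $x\le-1$ and $1/2$ for $x\ge1$. The interval $(2j-1,2j+1)$ is called *zone $j$*.

### 5.1 | An unknown operating limit

Let $u\in\mathbb R$ and $u_0=0$. For $j=1,\dots,N$, plant $j$ is

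$$
\min_u\ -2\varepsilon u\quad\text{s.t.}\quad\psi(u-2j)\le0. \tag{13}
$$

Raising $u$ is profitable, and the constraint gives warning only near its limit. Assumptions A1–A3 hold with $\kappa=1/4$ and any $\Phi\ge\max\{1,4\varepsilon N\}$.

**Theorem 8 (exact lower bound)** *For every randomized algorithm and all $T,k\ge0$, some plant in (13) has the following property. The probability of applying an $\varepsilon$-KKT point within $T$ experiments, after at most $k$ violations, is at most $M(T,k)/N$. In particular, guaranteed success requires $T_k(N)$ experiments.*

**Proof** An $\varepsilon$-KKT point needs a nonzero constraint gradient. For plant $j$ it must therefore lie in zone $j$.

We show by induction on $T$ that a deterministic algorithm succeeds on at most $M(T,k)$ plants. The cases $T=0$ and $k=-1$ are immediate. The first input divides the plants into three groups.

- At most one plant has a zone containing the input.
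- The plants whose zones lie to its left all return the same infeasible reading. By induction, the continuation succeeds on at most $M(T-1,k-1)$ of them.
- The plants whose zones lie to its right all return the same reading, and none is solved yet. The continuation succeeds on at most $M(T-1,k)$ of them.

Eq. (5) completes the induction. For a randomized algorithm, fix the random seed and average over the $N$ plants. □

For $N=1000$ the bound takes the following values.

| Violations allowed | 0 | 1 | 2 | 3 | 4 | 7 or more |
|---|---|---|---|---|---|---|
| Experiments $T_k(N)$ | 1000 | 45 | 19 | 13 | 11 | 10 |

### 5.2 | A bounded operating region

Problem (13) uses a long interval. With many inputs, the same difficulty fits in a fixed ball.

**Theorem 9 (exponential price of feasibility)** *There are universal constants $c,\kappa>0$ with the following property. For every sufficiently large even $n$, there are $N=\lfloor e^{cn}\rfloor$ plants with $n$ inputs and three constraints that satisfy A1–A3 with $\Phi=1$. Their feasible sets lie in the ball of radius 2, and the conclusion of Theorem 8 holds for them at $\varepsilon=c/N$.*

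*At this accuracy, feasible-side optimization requires $N$ experiments, whereas $O(n)$ violations allow $O(n^2\log n)$ experiments. A budget of order $n/\log n$ is necessary and sufficient for polynomially many experiments.*

**Proof** Let $h=n/2$. Draw $\omega_1,\dots,\omega_h$ independently and uniformly from $[1,2]$, and define

$$
\gamma(t)=h^{-1/2}(\cos\omega_1t,\sin\omega_1t,\dots,\cos\omega_ht,\sin\omega_ht).
$$

Then $\|\gamma\|=1$, $1\le\|\gamma'\|\le2$, $\|\gamma''\|\le4$ and $\|\gamma'''\|\le8$. Also

$$
\|\gamma(t)-\gamma(t')\|^2=2-2C(t-t'),\qquad C(t)=h^{-1}\sum_i\cos\omega_it.
$$

For $t\ge1$ we have $\mathbb E\,C(t)\le|\sin(t/2)|/(t/2)<0.96$. Hoeffding's inequality [6] gives $\Pr[C(t)>0.97]\le e^{-h/20000}$. The function $C$ is 2-Lipschitz. Take a union bound over a grid of spacing $1/200$. For small $c$ and large $n$, it yields frequencies with $C\le0.98$ on $[1,2N+8]$. Combining this with $1-\cos x\ge x^2/3$ for $|x|\le2$ gives

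$$
\|\gamma(t)-\gamma(t')\|\ge\tfrac15\min\{|t-t'|,1\},\qquad t,t'\in[-4,2N+4]. \tag{14}
$$

Consider the tube of points $u=\gamma(t)+z$ with $-4<t<2N+4$, $z\perp\gamma'(t)$ and $\|z\|<\rho=1/200$. By (14), two such representations of $u$ have $|t-t'|<1/20$. Between these two parameters $\|u-\gamma\|<1/8$, so the derivative of $(u-\gamma)^T\gamma'$ is at most $-1/2$. The representation is therefore unique. The implicit function theorem gives

$$
\nabla t=\frac{\gamma'}{\|\gamma'\|^2-z^T\gamma''},\qquad\nabla\|z\|^2=2z.
$$

These two gradients are orthogonal, they and their derivatives are universally bounded, and $\|\nabla t\|\ge1/3$.

Choose a smooth cutoff $\chi\in[0,1]$, depending on $t$ and $\|z\|^2$, with compact support in the tube and universally bounded first and second derivatives. Let $\chi=1$ where $-2\le t\le2N+2$ and $\|z\|^2\le\rho^2/2$. Define plant $j$ by

$$
\begin{aligned}
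f_0&=-\chi t/N, & f_1&=\chi\,\psi(t-2j)+1-\chi,\\
f_2&=\chi\,(4\|z\|^2/\rho^2-1)+1-\chi, & f_3&=\chi\,\psi(-t-1)+1-\chi,
\end{aligned}
$$

and take $u_0=\gamma(0)$. The feasible set is $\{-1\le t\le2j,\ \|z\|\le\rho/2\}$, and $\chi=1$ near it.

The constraints $f_1$ and $f_3$ are never nearly active together. Nearly active constraints have orthogonal gradients whose norms are universally bounded below. After multiplying all outputs by a small universal constant $c_0$, assumptions A1–A3 therefore hold.

At a feasible point outside zone $j$, the Lagrangian gradient has a component of size at least $c_0/(3N)$ along $-\nabla t$. Taking $c<c_0/3$ confines the $\varepsilon$-KKT points to $t\in(2j-1,2j]$.

The induction of Theorem 8 now applies with $t(u)$ in place of $u$. Inputs outside the tube give the same reading for all plants. Additional violations can only reduce the number of successes, because $M(T,k)$ is nondecreasing in $k$.

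Finally, Theorem 6 gives $T_k(N)+O(n^2\log n)$ experiments. This is $O(n^2\log n)$ for $k=\lceil\log(N+1)\rceil$, and polynomial for $k=\lceil n/\log n\rceil$. Conversely, $N\le M(T,k)\le(T+1)^{k+1}$. A polynomial $T$ thus forces $k=\Omega(n/\log n)$. □

### 5.3 | A branching operating region

Theorem 8 needs $\Phi\ge4\varepsilon N$. The last family removes this restriction.

**Theorem 10 (lower bound for every cost range)** *Let $\Phi\ge1$ and $\nu=\min\{T_k(N),\lfloor\Phi/(4\varepsilon)\rfloor\}-1$. There is a family of at most $N$ plants satisfying A1–A3 with a universal $\kappa$ such that the following holds. Every deterministic algorithm that solves all of them with at most $k$ violations needs more than $\nu/(2k+2)$ experiments on one of them.*

**Proof** We may assume $\nu\ge1$. Let $u=(x,y)\in\mathbb R\times\mathbb R^\nu$ and $u_0=0$, and let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^\nu$. For $B\subseteq\{1,\dots,\nu\}$ with $|B|\le k+1$, set

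$$
y_B(x)=\sum_{j\in B}\big(\psi(x-2j)+\tfrac12\big)\mathbf e_j.
$$

There are $1+M(\nu,k)\le N$ such sets. Choose a smooth nondecreasing function $\zeta$ that equals $s-1/100$ for $s\le1/50$ and is constant for $s\ge1/25$. With a small universal constant $c_0$, plant $B$ is

$$
f_0=-2\varepsilon x,\qquad f_1=c_0\,\zeta(\|y-y_B(x)\|^2),\qquad f_2=c_0\,\psi(x-2\nu-2).
$$

The function $y_B'$ is bounded by 1 and is 1-Lipschitz, so A1 holds. The available cost decrease is $4\varepsilon(\nu+1)\le\Phi$. Moving backward along the curve $(x,y_B(x))$ and radially toward it reduces every nearly active constraint at a universal rate, which gives A3. The derivative of $f_1$ along $(1,y_B'(x))$ is zero, and this vector has norm at most $\sqrt2$. Every $\varepsilon$-KKT point therefore has $x>2\nu+1$.

Call an experiment *near* if $\|y-y_B(x)\|<1/5$, and *far* otherwise. Far experiments are violations, and their readings do not depend on $B$. Let the *record* be the largest of 0 and the $x$-coordinates of earlier near experiments. A *leap* is a near experiment that exceeds the record by more than $4k+4$.

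Suppose that the algorithm always succeeds within $T\le\nu/(2k+2)$ experiments. We construct sets $B_i$ of size $i$ whose runs have an initial segment with at least $i$ violations and no leap. Start from $B_0=\emptyset$ and the empty segment.

Let $i\le k$. The run on $B_i$ reaches $x>2\nu+1$, while $T(4k+4)\le2\nu$. It therefore has a first leap, which comes after the given initial segment. Let $X$ be the record before this leap. Then $X+4k+4\le2\nu$, and the interval $[X,X+4k+4]$ contains at least $2k+1$ complete zones. At most $k$ of their indices belong to $B_i$.

Consider adding one of the other indices $j$ to $B_i$. Earlier near experiments have $x\le X$, so they are unaffected. An earlier far experiment can become near for at most one choice of $j$. Indeed, if it became near for both $j<j'$, its $x$-coordinate would exceed $2j'-1$. The two shifted centers would then be at least 1 apart, which is impossible.

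There are at most $k$ earlier far experiments. Some $j$ therefore changes neither the reading nor the near or far status of any earlier experiment. On $B_{i+1}=B_i\cup\{j\}$, the algorithm applies the former leap point. The center has moved by $\mathbf e_j$, so this experiment is now far. This extends the construction.

The run on $B_{k+1}$ has $k+1$ violations, a contradiction. □

### 5.4 | The resulting trade-off

Fix a universal $\kappa$ small enough for the families above. Consider all problems, in any dimension, that satisfy A1–A5 with $\delta=0$, at most $N$ windows and at most $N$ models. Let $Q_k$ be the least number of experiments that a deterministic algorithm can guarantee on this class with at most $k$ violations.

**Corollary 11 (minimax number of experiments)** *Let $N\ge2$ and $E=\log N\,\log(\Phi/\varepsilon)\,\log\log(1/\varepsilon)$. If $\Phi\ge4\varepsilon N$, then*

$$
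T_k(N)\le Q_k\le T_k(N)+O(E).
$$

*For every $\Phi\ge1$,*

$$
\frac{\min\{T_k(N),\lfloor\Phi/(4\varepsilon)\rfloor\}-1}{2k+2}\le Q_k\le\min\Big\{T_k(N),\,O\Big(\frac\Phi\varepsilon\log\log\frac1\varepsilon\Big)\Big\}+O(E).
$$

**Proof** The lower bounds are Theorems 8 and 10. The upper bounds are Theorems 6 and 7, with $\delta=0$ and $H\le N$ in (12). □

For example, $\varepsilon=1/4$ and $\Phi=N$ give $Q_k=T_k(N)+O(\log^2N)$. For fixed $k$, this is asymptotic to $((k+1)!\,N)^{1/(k+1)}$.

## 6 | CONCLUSION

The exchange of feasibility for speed observed in [13] cannot be removed, in the worst case, by a better feasible-side design. Under A1–A5, its leading cost is the budget function $T_k(N)$ of a coarse description of the feasible region. Refining the solution and correcting structural mismatch require no larger violation budget.

We do not claim that the remainder $R$ is optimal. The analysis also leaves open the effect of measurement noise and the efficient computation of consensus paths for large model families.

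## References

[1] M Boardman. The egg-drop numbers. *Mathematics Magazine*, 77(5):368–372, 2004.

[2] Y Carmon, JC Duchi, O Hinder, and A Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[3] EM Chayti and SP Karimireddy. Optimization with access to auxiliary information. arXiv:2206.00395, 2022.

[4] K Dong, J Yang, and T Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.

[5] T Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Conference on Computational Learning Theory*, 1995.

[6] W Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] N Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

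[8] AG Marchetti, B Chachuat, and D Bonvin. Modifier-adaptation methodology for real-time optimization. *Industrial & Engineering Chemistry Research*, 48(13):6022–6033, 2009.

[9] AG Marchetti, T Faulwasser, and D Bonvin. A feasible-side globally convergent modifier-adaptation scheme. *Journal of Process Control*, 54:38–46, 2017.

[10] A Sayedi, M Zadimoghaddam, and A Blum. Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems*, 2010.

[11] Y Sui, A Gotovos, J Burdick, and A Krause. Safe exploration for optimization with Gaussian processes. In *International Conference on Machine Learning*, 2015.

[12] I Usmanova, Y As, M Kamgarpour, and A Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *Journal of Machine Learning Research*, 25, 2024.

[13] D Zhang, X Li, K Wang, and Z Shao. A globally convergent composite-step trust-region framework for real-time optimization with plant-model mismatch. Preprint, 2023.

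[14] G Zoutendijk. *Methods of Feasible Directions*. Elsevier, 1960.
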